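# On-Policy TD Learning Is PPAD-Hard for Every Smooth Nonlinear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear function approximation, the fixed point of on-policy temporal-difference (TD) learning solves a linear system. With smooth nonlinear approximation, minimax algorithms efficiently find stationary points of the projected Bellman error, but these need not be fixed points. We show that this gap is inherent in every nonlinear architecture.

Fix a discount factor $\rho$ and any smooth network with a fully connected first layer that can represent a non-affine function. Given an explicit, rapidly mixing Markov reward process, finding a TD fixed point near the initialization is PPAD-hard. This holds at constant sup-norm accuracy, with the promise that an exact fixed point exists, and for TD($\lambda$) with any $\lambda<1$. For a single tanh neuron it holds with no constraint on the parameters.

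For networks without redundant parameters we also locate the exact threshold. The problem is solvable in polynomial time when a residual-weighted curvature is at most $1-\rho$, and PPAD-complete under any larger bound. On the hard instances, regression onto the true value function is strongly convex, and so is regression onto every frozen TD target.

## 1 Introduction

TD learning is the standard method for evaluating a policy in reinforcement learning. Its theory rests on a result of Tsitsiklis and Van Roy (1997): with on-policy data and a linear approximator, TD converges to the unique solution of the projected Bellman equation. The same paper gives a nonlinear approximator, built as a spiral, for which TD diverges. Such examples leave open whether the difficulty affects the networks used in practice, and whether another algorithm could avoid it.

The main alternative is to minimize the mean squared projected Bellman error (MSPBE), whose zeros are the TD fixed points (Maei et al., 2009). This can be written as a nonconvex-strongly-concave minimax problem (Wai et al., 2019). Qiu et al. (2020) find an $\varepsilon$-stationary point of it with $O(\varepsilon^{-3})$ samples in a single loop. Lower bounds for this minimax class are now sharp even in the condition number (Zhang et al., 2026; Zhou, 2026). However, a stationary point of the MSPBE need not solve the equation from which the objective came. We therefore ask:

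*For which nonlinear architectures can an on-policy TD fixed point be computed efficiently?*

Among smooth networks with a fully connected first layer, there are none, unless PPAD can be solved in polynomial time. Our contributions are as follows.

- We prove PPAD-hardness for **every** such architecture, of any fixed width and depth, with all weights trained. The result holds for every discount factor and extends to TD($\lambda$) for $\lambda<1$. It concerns fixed points in a neighborhood of the initialization. For a single tanh neuron we remove that restriction.
- For networks without redundant parameters, we find a **sharp threshold** at curvature number $1-\rho$. Just above it, the problem is PPAD-complete although all the associated supervised problems are strongly convex.
- For the same networks we prove **unconditional nonconvergence**. There is a process for which TD stays in a ball forever, has exactly one fixed point there, and fails to converge from almost every starting point.

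Table 1 compares these results with earlier ones.

| Paper | Approximator | Conclusion |
|---|---|---|
| Tsitsiklis and Van Roy (1997) | Linear | TD converges |
| Ollivier (2018) | Any smooth one, on a reversible chain | TD is gradient descent |
| Tsitsiklis and Van Roy (1997); Brandfonbrener and Bruna (2020) | Designed for the example | TD diverges |
| Maei et al. (2009); Qiu et al. (2020) | Smooth, nonsingular | Stationary points of the MSPBE are found |
| This work | Every smooth nonlinear network with a fully connected first layer | Fixed points are PPAD-hard |

*Table 1: Results for on-policy evaluation.*

**Related Work.** Cai et al. (2019) analyze TD for wide networks that stay close to their linearization, up to an error depending on the width. Brandfonbrener and Bruna (2020) bound the iterates of homogeneous networks, prove convergence for well-conditioned overparameterized models, and generalize the spiral. Asadi et al. (2023) give convergence conditions that balance the regression loss against the moving target. We know of no earlier hardness result for on-policy TD fixed points with a prescribed architecture.

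PPAD (Papadimitriou, 1994) is the class for which computing Brouwer fixed points and Nash equilibria is complete. General min-max stationarity is PPAD-hard (Bernasconi and Castiglioni, 2026) and needs exponentially many queries (Bernasconi et al., 2026). The result closest in form to our threshold is the phase transition of Anagnostides et al. (2026) for performative prediction. Those reductions design the objective or the distribution shift. Here the architecture and the TD update are given, and only the environment can be chosen.

We reduce from Pure-Circuit (Deligkas et al., 2024). The idea that weakly coupled units near a cusp obey a cubic normal form comes from bifurcation theory; see Hoppensteadt and Izhikevich (1997). Our task is to produce this normal form in every architecture, using only rewards and an on-policy chain.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $x^3$ for the coordinatewise cube. Positive constants $c,C$ and those in $O(\cdot)$ may depend on the architecture, the discount, and other fixed parameters. They never depend on the instance size $n$ or the scale $\eta$ introduced below.

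## 2 Policy Evaluation with Smooth Networks

A fixed policy induces a Markov reward process. It has a finite state space, an ergodic transition matrix $P$ with stationary distribution $\mu$, a reward function $r$, and a discount $\rho\in(0,1)$, which we take to be rational. The Bellman operator is $TV=r+\rho PV$, and the value function $V^\star$ is its fixed point. For an approximator $V_\theta$, define

$$
\delta_\theta=TV_\theta-V_\theta,\qquad h(\theta)=\mathbb E_\mu[\delta_\theta\nabla V_\theta],\qquad K_\theta=\mathbb E_\mu[\nabla V_\theta\nabla V_\theta^\top].
$$

The vector $h(\theta)$ is the expected TD(0) update. A *TD fixed point* is a zero of $h$.

Let $\Pi_\theta$ be the orthogonal projection in $L^2(\mu)$ onto the tangent space, which consists of the functions $\langle\nabla V_\theta,\xi\rangle$. Then $h(\theta)=0$ is equivalent to $\Pi_\theta\delta_\theta=0$, and

$$
\mathrm{MSPBE}(\theta)=\tfrac12\|\Pi_\theta\delta_\theta\|_\mu^2=\max_\omega\Big\{\langle h(\theta),\omega\rangle-\tfrac12\omega^\top K_\theta\omega\Big\}. \tag{1}
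$$

## 3 Problem Formulation

An *architecture* is a fixed function $g:\mathbb R^m\times\mathbb R^l\to\mathbb R$. It describes everything after the first linear map, including biases, activations and later layers. For features $\phi(s)\in\mathbb R^{m+n}$, the network is

$$
V_\theta(s)=g(W\phi(s),\gamma),\qquad \theta=(W,\gamma).
$$

A single neuron is the case $m=1$, $l=0$. An *instance* lists $P$, $r$ and $\phi$ as rational numbers, so the algorithm knows the whole environment. A family of instances is *tame* if it has $O(n)$ states, rewards and feature norms of size $O(1)$, and $P(s,\cdot)\ge\zeta\mu$ for a constant $\zeta>0$. Tame instances have constant mixing time.

Write $W=[U,w_1,\dots,w_n]$ with $U\in\mathbb R^{m\times m}$, and let $\beta=(U,\gamma)$. The initialization $\theta_0$ has $\beta_0=(I,\gamma_0)$ and all $w_i=0$. Any first layer of full row rank takes this form after a linear change of features. We use two parameter sets:

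$$
\Theta_\infty(R)=\{\|\beta-\beta_0\|\le R,\ \max_i\|w_i\|\le R\},\qquad \Theta_2(R)=\{\|\theta-\theta_0\|\le R\}.
$$

**Remark 3.1.** Compact parameter sets are standard for nonlinear TD (Maei et al., 2009; Cai et al., 2019). For multilayer networks, some restriction is needed to exclude useless fixed points. For example, a tanh network with output bias $\mathbb E_\mu r/(1-\rho)$ and all other parameters zero is always a fixed point.

## 4 Hardness for Every Nonlinear Architecture

All our reductions make TD solve a cubic system

$$
x^3=Ax+b,\qquad x\in\mathbb R^n. \tag{2}
$$

Call $(A,b)$ *admissible* if $\sum_k(|A_{ik}|+|A_{ki}|)\le1$ and $|b_i|\le1$ for every $i$. We encode $A$ in a Markov chain on pairs $(i,\varsigma)$, where $\varsigma=\pm1$. Put $S_{ik}=|A_{ik}|+|A_{ki}|$ for $i\ne k$, and $S_{ii}=1-\sum_{k\ne i}S_{ik}$. Define

$$
Q\big((i,\varsigma),(k,\varsigma')\big)=\tfrac12(S_{ik}+\varsigma\varsigma'A_{ik}). \tag{3}
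$$

This matrix is doubly stochastic. It sends the function $(i,\varsigma)\mapsto\varsigma x_i$ to $(i,\varsigma)\mapsto\varsigma(Ax)_i$.

For one tanh neuron the whole instance is short. The general version is in Section B.

> **Construction 1.** Let $\eta>0$ be a small rational constant. Set $\tau=\eta^4$, $\bar\rho=\rho/2$ and $p=(1-\bar\rho)\eta^2/\bar\rho$.
>
> 1. An anchor state $o$ has mass $\mu(o)=1-\tau$ and features $(1,0,\dots,0)$. Each state $(i,\varsigma)$ has mass $\tau/(2n)$. Its features are $1$ in the first coordinate, $\varsigma$ in coordinate $1+i$, and zero elsewhere.
> 2. With probability $1/2$, the next state is drawn from $\mu$. Otherwise $o$ stays in place, and the other states move by $(1-p)I+pQ$.
> 3. The rewards are $r(o)=(1-\rho)/2$ and $r(i,\varsigma)=r(o)+\frac34(1-\bar\rho)(\varsigma\eta^3b_i-1-\eta^2)$.

### 4.1 Theoretical Results

**Assumption 4.1 (Smoothness).** The function $g$ is $C^\infty$. On each bounded set, $g$ and each of its partial derivatives can be evaluated to $k$ bits in time polynomial in $k$.

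**Assumption 4.2 (Nonlinearity).** For some $\gamma$, the function $g(\cdot,\gamma)$ is not affine.

Both hold for fully connected networks of any depth and width with tanh, logistic, softplus or GELU activations. If Assumption 4.2 fails, the network represents only affine functions of the features.

**Theorem 4.3 (Every Architecture).** *Under Assumptions 4.1 and 4.2, for every $\rho$ there are $\gamma_0$ and constants $R,\varepsilon>0$ such that it is PPAD-hard to find $\theta\in\Theta_\infty(R)$ with*

$$
\|\Pi_\theta\delta_\theta\|_\infty\le\varepsilon .
$$

*It is also PPAD-hard to find $\theta\in\Theta_\infty(R)$ with $\mathrm{MSPBE}(\theta)\le\varepsilon/n$. Both statements hold for tame instances that have an exact TD fixed point in $\Theta_\infty(R)$.*

TD($\lambda$) replaces $T$ by $(1-\lambda)\sum_{k\ge1}\lambda^{k-1}T^k$ in the definition of $\delta_\theta$.

**Corollary 4.4 (Eligibility Traces).** *Theorem 4.3 holds for TD($\lambda$), for every rational $\lambda\in[0,1)$.*

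**Theorem 4.5 (One Unconstrained Neuron).** *Let $V_\theta(s)=\tanh\langle\theta,\phi(s)\rangle$. For every $\rho$ there is a constant $\varepsilon>0$ such that finding any $\theta\in\mathbb R^{n+1}$ with $\|\Pi_\theta\delta_\theta\|_\infty\le\varepsilon$ is PPAD-hard. The hard instances are tame, have $2n+1$ states and an exact TD fixed point, and satisfy $K_\theta\succ0$ for all $\theta$.*

**Remark 4.6 (Comparisons).** The spiral examples choose an approximator to defeat one algorithm. Theorem 4.3 takes the approximator as given and applies to all algorithms. Corollary 4.4 cannot extend to $\lambda=1$, the Monte Carlo case, on the same kind of instance: the update then becomes a gradient of a regression loss, which the next section shows can be strongly convex.

## 5 A Sharp Threshold for Networks without Redundant Parameters

The Jacobian of $h$ is the sum of two terms. One is the matrix of linear TD. The other is $\mathbb E_\mu[\delta_\theta\nabla^2V_\theta]$, the residual-curvature term familiar from nonlinear least squares. Define the *curvature number* of an instance on a set $\Theta$ as the least $\chi\ge0$ such that

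$$
\mathbb E_\mu[\delta_\theta\nabla^2V_\theta]\preceq\chi K_\theta\qquad\text{for all }\theta\in\Theta .
$$

Linear approximators have curvature number zero.

### 5.1 Theoretical Results

**Assumption 5.1 (No Redundancy).** There is a rational $\gamma_0$ such that $g(\cdot,\gamma_0)$ is not affine and the $m^2+l$ functions $z_j\,\partial_{z_i}g(z,\gamma_0)$ and $\partial_{\gamma_k}g(z,\gamma_0)$ of $z$ are linearly independent.

The independence condition says that, for the network with $m$ inputs, $K_{\theta_0}$ is nonsingular under some input distribution. Nonsingularity of $K_\theta$ is what makes (1) strongly concave in $\omega$.

Every single neuron with a non-affine activation satisfies the assumption. So does a one-hidden-layer tanh network with nonzero output weights. Indeed, taking mixed derivatives eliminates the terms with $i\ne j$ from any linear relation, and the functions $1,\tanh,\tanh',z\tanh'$ are independent.

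**Accuracy Metric.** To obtain a problem that always has a solution, we use the gap of projected TD,

$$
\mathrm{Gap}(\theta)=\max_{\theta'\in\Theta_2(R)}\langle h(\theta),\theta'-\theta\rangle .
$$

**Theorem 5.2 (Threshold).** *Let Assumption 4.1 hold, and consider tame instances on $\Theta_2(R)$.*

*(a) If the curvature number is at most $1-\rho$, then $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations of $h$ suffice to find $\theta$ with $\mathrm{Gap}(\theta)\le\varepsilon$.*

*(b) Under Assumption 5.1, for every $\chi\in(1-\rho,1)$ there are $R,c>0$ such that finding $\theta\in\Theta_2(R)$ with $\mathrm{Gap}(\theta)\le cn^{-17}$ is PPAD-complete. It remains hard when all of the following hold on $\Theta_2(R)$:*

1. *The curvature number is at most $\chi$, and $K_\theta\succeq I/\mathrm{poly}(n)$.*
2. *There is an exact TD fixed point.*
3. *The loss $\frac12\|V_\theta-Y\|_\mu^2$ has Hessian at least $(1-\chi)K_\theta$, both for $Y=V^\star$ and for every frozen target $Y=TV_{\theta'}$ with $\theta'\in\Theta_2(R)$.*

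The next result needs no complexity assumption.

**Theorem 5.3 (Nonconvergence).** *Under Assumptions 4.1 and 5.1, for every $\rho$ there are $R>0$ and an ergodic process with $n=2$ and the following properties. The ball $\Theta_2(R)$ is forward invariant under $\dot\theta=h(\theta)$. Its only TD fixed point is $\theta_0$, which is also the unique minimizer of $\|V_\theta-V^\star\|_\mu$ on the ball. From almost every starting point in the ball, the trajectory does not converge.*

**Remark 5.4 (Comparisons).** On the instances of Theorem 5.2(b), restrict $\omega$ to a ball of sufficiently large polynomial radius. Then (1) is a smooth nonconvex-strongly-concave problem with polynomially bounded constants, so the algorithms of Qiu et al. (2020) find its approximate stationary points in polynomial time. Its optimal value is zero. Yet no randomized algorithm reaches MSPBE at most $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$, unless PPAD has randomized polynomial-time algorithms. By property 3, this remains so even though every regression in a target-network method can be solved to global optimality.

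## 6 Proof Outlines

### 6.1 Proof Outline for Theorems 4.3 and 4.5

Two successive cube roots behave like a threshold gate. Hence (2) is PPAD-hard at constant accuracy (Lemma A.1).

Each variable $x_i$ gets a cluster of states whose values depend only on $w_i$ and the shared parameters $\beta$. Anchor states of large mass hold $\beta$ near $\beta_0$. In an isolated cluster, TD is gradient descent on an even potential. We choose the rewards so that the curvature of the network cancels the quadratic part of this potential in exactly one direction $v$, leaving a positive quartic term. Lemma B.1 shows that this is possible for every non-affine network.

Along $w_i=\eta x_iv$, the restoring force is then proportional to $-\eta^3x_i^3$. Transitions through (3), made with probability of order $\eta^2$, contribute $\eta^3(Ax)_i$. A small reward contributes $\eta^3b_i$. All other terms are $O(\eta^4)$, so every approximate fixed point solves (2) approximately.

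### 6.2 Proof Outline for Theorems 5.2 and 5.3

At or below the threshold, $-h$ is monotone. In the hard instances, the tangent features change slowly along the chain, so curvature slightly above $1-\rho$ cancels the restoring force of TD. The residual that supplies this curvature is resampled at every step, so discounting does not amplify it in $V^\star$. The regression losses would need curvature $1$ to become flat, and they stay strongly convex. Taking $A$ to be an expanding rotation gives Theorem 5.3.

## 7 Conclusions and Future Work

Among smooth networks with a fully connected first layer, every departure from linear approximation makes on-policy TD fixed points PPAD-hard to find. Efficient methods must therefore settle for a weaker solution concept, such as stationarity of the MSPBE, or make assumptions about the environment. Theorem 5.2 determines exactly how strong one such assumption must be.

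Our results are worst-case statements, and their constants depend on the architecture. They do not cover realizable value functions or nonsmooth activations. Whether a constant MSPBE is hard to reach also remains open.

# Supplementary Material

Section A proves that (2) is hard and removes redundant parameters. Section B proves the results of Section 4, and Section C proves those of Section 5.

## A Preliminaries

### A.1 Cubic Systems

A Pure-Circuit instance is a set of nodes, each of which is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates.

- A NOR gate has two inputs and one output. The output must be $0$ if some input is $1$, and must be $1$ if both inputs are $0$.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

This problem is PPAD-complete (Deligkas et al., 2024).

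**Lemma A.1.** *Given an admissible pair $(A,b)$, it is PPAD-hard to find $x\in\mathbb R^n$ with $\|Ax+b-x^3\|_\infty\le2^{-11}$.*

*Proof.* Attach to each node a chain of copies, one for each gate that reads the node, and let each gate read its own copy. For every node or copy $u$, introduce variables $X_u,Y_u$ and equations $Y_u^3=L_u$ and $X_u^3=Y_u$, where

- $L_u=4X_v$ if $u$ copies $v$;
- $L_u=-4X_v-4X_w-5$ if $u$ is the output of a NOR gate reading $v,w$;
- $L_u=8X_v+4$ and $L_u=8X_v-4$ for the two outputs of a PURIFY gate reading $v$.

Suppose all equations hold within $1/4$. If $M=\max_u|X_u|$, then $(M^3-1/4)^3\le8M+21/4$, which forces $M<3/2$. If $L_u\ge3$, then $Y_u\ge5/4$ and hence $X_u\ge1$. Likewise, $L_u\le-3$ gives $X_u\le-1$.

Assign $1$ to $u$ if $X_u\ge1$, assign $0$ if $X_u\le-1$, and assign $\bot$ otherwise. Copies preserve $0$ and $1$. A NOR gate with an input equal to $1$ has $L_u\le-4+6-5=-3$. With both inputs $0$, it has $L_u\ge3$. A PURIFY gate reproduces an input in $\{0,1\}$, and one of $8X_v\pm4$ always has absolute value at least $4$. Thus the original nodes satisfy all gates.

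The coefficient matrix has absolute row sums at most $8$ and absolute column sums at most $20$. Substituting $(X,Y)=8x$ divides the coefficients by $64$, and the constants and errors by $512$. The resulting pair is admissible. ∎

### A.2 Local Models

Write $g_0=g(\cdot,\gamma_0)$ and $\mathcal E=\operatorname{span}\{\nabla g_0(z):z\in\mathbb R^m\}$. Every state that we use has features of one form: a vector $z$ in the first $m$ coordinates, a number $a$ in one coordinate $m+i$, and zero elsewhere. Its value is $g(Uz+aw_i,\gamma)$.

A *local model* is a smooth function $\Phi(\beta,z,w)$, defined for $\beta$ near a point $\beta_0$ of some Euclidean space, $z\in\mathbb R^m$ and $w\in\mathcal E$, with two properties:

- $\Phi(\beta_0,z,w)=g_0(z+w)$;
- the vectors $\nabla_\beta\Phi(\beta_0,z,0)$, $z\in\mathbb R^m$, span the $\beta$-space.

It gives the state above the value $\Phi(\beta,z,aw_i)$.

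Under Assumption 5.1, the network itself is a local model, with $\Phi=g(Uz+w,\gamma)$. Here $\mathcal E=\mathbb R^m$, since a linear relation among the $\partial_{z_i}g_0$, multiplied by $z_1$, would violate the assumption. The next lemma handles all other architectures.

**Lemma A.2.** *Under Assumptions 4.1 and 4.2, there are a rational $\gamma_0$ with $g_0$ non-affine and a local model with the following property. Near $\theta_0$, the network's values at these states are those of the local model composed with a submersion. For each small $R'>0$ there are $R,R''>0$, independent of $n$, such that the image of $\Theta_\infty(R)$ lies between the model's sets $\Theta_\infty(R'')$ and $\Theta_\infty(R')$.*

*Proof.* For invertible $U$, put $f_\beta(z)=g(Uz,\gamma)$. Consider the dimensions of $\operatorname{span}_z\nabla_\beta f_\beta(z)$ and of $\mathcal E_\beta=\operatorname{span}_z\nabla_zf_\beta(z)$. The substitution $z\mapsto Uz$ shows that neither depends on $U$. Both are bounded, integer valued and lower semicontinuous. They are therefore constant on some nonempty open subset of the open set where $g(\cdot,\gamma)$ is not affine. Choose a rational $\gamma_0$ there.

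Pick $z_1,\dots,z_k$ such that the vectors $\nabla_\beta f_{\beta_0}(z_j)$ form a basis of the first span. Then $\Gamma(\beta)=(f_\beta(z_j))_{j\le k}$ is a submersion near $\beta_0$. Nearby, every $\nabla_\beta f_\beta(z)$ lies in the row space of the Jacobian of $\Gamma$. So $f_\beta$ is constant on the fibers of $\Gamma$ in a submersion chart. We may write $f_\beta(z)=\tilde f(\Gamma(\beta),z)$ with $\tilde f$ smooth. Since $\tilde f(\cdot,z_j)$ is the $j$th coordinate function, $\Phi(\beta',z,w)=\tilde f(\beta',z+w)$ is a local model centered at $\Gamma(\beta_0)$.

The function $f_\beta$ is constant along $\mathcal E_\beta^\perp$. Near $\beta_0$, this space varies smoothly and is complementary to $\mathcal E$. Let $L_\beta$ be $U^{-1}$ followed by the projection onto $\mathcal E$ along $\mathcal E_\beta^\perp$. Then

$$
g(Uz+aw_i,\gamma)=\Phi(\Gamma(\beta),z,aL_\beta w_i).
$$

The required map is $(\beta,w_1,\dots,w_n)\mapsto(\Gamma(\beta),L_\beta w_1,\dots,L_\beta w_n)$. Its Jacobian is block triangular with surjective diagonal blocks. The inclusions hold because $\Gamma$ is continuous and open, and $L_\beta$ is bounded with a bounded right inverse. ∎

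Composition with a submersion does not change the tangent space. It therefore preserves $\Pi_\theta\delta_\theta$, the MSPBE, and exact fixed points.

## B Proofs for Section 4

We work in a local model with $g_0$ non-affine. Fix rationals $\zeta,\alpha\in(0,1)$ and put $\bar\rho=\rho(1-\zeta)$. Let $\varsigma$ be a uniform sign, let $t$ be uniform on $\{1-\alpha,1,1+\alpha\}$, and write $t_k=\mathbb Et^k$.

A *block* $j$ consists of a rational point $z_j\in\mathbb R^m$, a positive integer $\Lambda_j$, a mean-zero function $e_j(t)$, and a positive rational weight $\pi_j$. Put $a_j=\nabla g_0(z_j)$. For a finite family of blocks whose weights sum to one, draw $j,t,\varsigma$ independently. For $w\in\mathcal E$, define

$$
u_w=g_0(z_j+\varsigma t\Lambda_jw)-g_0(z_j),\qquad
\ell(w)=\mathbb E\Big[\tfrac12u_w^2-\tfrac{\bar\rho}2(\mathbb E_tu_w)^2-e_j(t)u_w\Big].
$$

The function $\ell$ is even. Its Hessian at zero, as a form on $\mathcal E$, is

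$$
H=(t_2-\bar\rho)G-N,\qquad G=\mathbb E[\Lambda_j^2a_ja_j^\top],\qquad N=\mathbb E[e_j(t)t^2\Lambda_j^2\nabla^2g_0(z_j)]. \tag{4}
$$

**Lemma B.1.** *There is a family of blocks for which $G\succ0$, $H\succeq0$, the kernel of $H$ is spanned by one vector $v$ with $v^\top Gv=1$, and $\ell(sv)=\kappa s^4/4+O(s^6)$ for some $\kappa>0$. Moreover, write $w=sv+w^\perp$ with $s=v^\top Gw$. For small $w$,*

$$
\langle w,\nabla\ell(w)\rangle\ge c\|w\|^4,\qquad v^\top\nabla\ell(w)=\kappa s^3+O(\|w^\perp\|\|w\|^2+\|w\|^5). \tag{5}
$$

*Proof.* We use unnormalized weights and normalize them, and $v$, at the end. Since $t^2$ takes three distinct values, the moments $\mathbb E[e_jt^2]$ and $\mathbb E[e_jt^4]$ of a mean-zero $e_j$ can be prescribed freely.

*The quadratic term.* Take a point $z_0$ where $B=\nabla^2g_0(z_0)$ is nonzero. Its restriction to $\mathcal E$ is nonzero, because $g_0$ is constant along $\mathcal E^\perp$. Give this block the moments $\mathbb E[e_0t^2]=\nu$ and $\mathbb E[e_0t^4]=0$. Add blocks with $e_j=0$ whose gradients span $\mathcal E$. All these blocks have $\Lambda_j=\pi_j=1$.

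Then $G\succ0$ and $H=(t_2-\bar\rho)G-\nu B$. Choose $\nu\ne0$ so that $H$ is positive semidefinite and singular. While its kernel has dimension at least two, duplicate a block with $e_j=0$ whose gradient is not orthogonal to the kernel. This adds a positive multiple of $a_ja_j^\top$ to $H$ and lowers the dimension by exactly one. We end with a kernel spanned by a vector $v_0$, and $\nu v_0^\top Bv_0=(t_2-\bar\rho)v_0^\top Gv_0>0$.

*The quartic term.* Let $d_k$ be the $k$th derivative of $g_0$ at a point $z$ in a direction $v$. A block at $z$ contributes the following to the coefficient of $s^4$ in $\ell(sv)$:

$$
\pi\Lambda^4\Big[\frac{t_4-\bar\rho t_2^2}{8}\,d_2^2+\frac{t_4-\bar\rho t_3}{6}\,d_1d_3-\frac{\mathbb E[et^4]}{24}\,d_4\Big]. \tag{6}
$$

The first two coefficients are positive, since $t_4\ge t_2^2$ and $t_4\ge t_1t_3=t_3$.

The restriction of $g_0$ to the line $z_0+\mathbb Rv_0$ is not affine. If its fourth derivative is nonzero somewhere, choose $z$ there and choose $\mathbb E[et^4]$ to make the bracket positive. Otherwise the restriction is a polynomial of degree two or three. Far along the line we then have $d_2\ne0$ and $d_1d_3\ge0$, so the bracket is positive with $e=0$. In both cases take $\mathbb E[et^2]=0$. By continuity, we may move $z$ to a rational point and keep the bracket positive for all directions near $v_0$.

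Add this block with a large scale $\Lambda$ and weight $\Lambda^{-3}$. It changes $G$ by $O(1/\Lambda)$ and leaves $N$ unchanged. Before the change, the largest eigenvalue of $\nu(t_2-\bar\rho)^{-1}G^{-1/2}BG^{-1/2}$ was simple and equal to one. Divide $\nu$ by the perturbed eigenvalue. Then $H$ is again positive semidefinite with a one-dimensional kernel, spanned by a vector $v$ that tends to $v_0$ as $\Lambda\to\infty$. By (6), the new block contributes at least $c\Lambda$ to the quartic coefficient along $v$. The others contribute $O(1)$. Fix $\Lambda$ large enough that the sum is positive.

*The estimates.* Let $\ell_4$ be the quartic Taylor term. Evenness gives $\nabla\ell(w)=Hw+\nabla\ell_4(w)+O(\|w\|^5)$. This implies the second estimate in (5). It also gives

$$
\langle w,\nabla\ell(w)\rangle\ge c\|w^\perp\|^2+\kappa s^4-C\|w^\perp\|\|w\|^3-C\|w\|^6 .
$$

Young's inequality now gives the first estimate. ∎

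We next define the instance for an admissible pair $(A,b)$. The blocks are fixed first, then a small radius $R\le1$, and finally a sufficiently small rational $\eta$.

> **Construction 2.** Set $\tau=\eta^4$, $p=\kappa\eta^2/\bar\rho$ and $q=\kappa\eta^2/(t_2-\bar\rho)$.
>
> 1. *Anchors.* Take finitely many rational points $z$ for which the vectors $\nabla_\beta\Phi(\beta_0,z,0)$ span. These states have features $(z,0)$ and share the mass $1-\tau$ equally.
> 2. *Clusters.* Cluster $i$ consists of the states $(i,\varsigma,j,t)$, each of mass $\tau\pi_j/(6n)$. The features are $z_j$, together with $\varsigma t\Lambda_j$ in coordinate $m+i$.
> 3. *Transitions.* Let $P_0$ fix the anchors and resample $t$ at every other state. Let $P_1$ do the same and also move $(i,\varsigma)$ by $Q$. Both preserve the masses $\mu$. Put
> $$P=(1-\zeta)\big[(1-p)P_0+pP_1\big]+\zeta\mathbf 1\mu^\top. \tag{7}$$
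> 4. *Rewards.* Put $r=\delta^0+(I-\rho P)V_{\theta_0}$. Here $\delta^0=0$ on the anchors, and
> $$\delta^0(i,\varsigma,j,t)=(1+q)e_j(t)+\kappa\eta^3b_i\,\varsigma\Lambda_j\langle a_j,v\rangle .$$

The instance is tame. With $u=V_\theta-V_{\theta_0}$, its residual is

$$
\delta_\theta=\delta^0-u+\bar\rho P_0u+\kappa\eta^2(P_1-P_0)u+\rho\zeta\,\mathbb E_\mu u. \tag{8}
$$

The real constants come from derivatives of $g_0$ at fixed rational points and from a simple eigenvalue of a matrix of fixed size. We can therefore round $p$ and $r$ to precision $\tau$ in polynomial time. Rounding keeps $\mu$ stationary and changes $\delta_\theta$ and $V^\star$ by $O(\tau)$ in sup norm. The next three lemmas allow such an error.

Write $\Delta=\|\beta-\beta_0\|$ and $M=\max_i\|w_i\|$. Let $h_\beta$ be the $\beta$-component of $h$. Its $w_i$-component is $(\tau/n)F_i$, where $F_i=\mathbb E_i[\delta_\theta\nabla_{w_i}V_\theta]$ and $\mathbb E_i$ is expectation conditional on cluster $i$.

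**Lemma B.2.** *On $\Theta_\infty(R)$,*

$$
\langle h_\beta,\beta-\beta_0\rangle\le-c\Delta^2+C\tau\Delta, \tag{9}
$$

$$
F_i=-\nabla\ell(w_i)-qHw_i+\kappa\eta^2G\Big(\sum_kA_{ik}w_k+\eta b_iv\Big)+O(\eta^2M^2+\eta^3M+\tau+\Delta). \tag{10}
$$

*Proof.* Let $\mathbb E_a$ denote the average over anchors. At an anchor, (8) gives $\delta_\theta=-(1-\bar\rho)u+\rho\zeta\,\mathbb E_au+O(\tau)$. There we also have $\langle\nabla_\beta V_\theta,\beta-\beta_0\rangle=u+O(\Delta^2)$. The clusters have total mass $\tau$, so

$$
\langle h_\beta,\beta-\beta_0\rangle=-(1-\bar\rho)\mathbb E_au^2+\rho\zeta(\mathbb E_au)^2+O(\Delta^3+\tau\Delta).
$$

The first two terms sum to at most $-(1-\rho)\mathbb E_au^2$. The spanning property gives $\mathbb E_au^2\ge c\Delta^2$ for small $R$. This proves (9).

Replacing $\beta$ by $\beta_0$ changes $F_i$ by $O(\Delta)$, so assume $\beta=\beta_0$. On cluster $i$ we then have $u=u_{w_i}$ and

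$$
\nabla_{w_i}V_\theta=\varsigma t\Lambda_ja_j+t^2\Lambda_j^2\nabla^2g_0(z_j)w_i+O(M^2).
$$

Multiply (8) by this vector and average. The terms contribute as follows.

- The terms $e_j-u+\bar\rho P_0u$ give exactly $-\nabla\ell(w_i)$.
- The term $qe_j$ gives $qNw_i+O(\eta^2M^2)$.
- The term containing $b_i$ gives $\kappa\eta^3b_iGv+O(\eta^3M)$.
- By (3), $(P_1-P_0)u=\varsigma\Lambda_j\langle a_j,\sum_kA_{ik}w_k-w_i\rangle+O(M^2)$. The coupling therefore gives $\kappa\eta^2G(\sum_kA_{ik}w_k-w_i)+O(\eta^2M^2)$.
- Since $u$ vanishes on the anchors, the last term gives $O(\tau M)$.

Finally, (4) gives $qN-\kappa\eta^2G=-qH$. Summing proves (10). ∎

**Lemma B.3.** *There is an exact TD fixed point with $\Delta=O(\tau)$ and $M=O(\eta)$. Conversely, suppose that $\theta\in\Theta_\infty(R)$ satisfies $h_\beta=O(\tau)$ and $\max_i\|F_i\|=O(\tau)$. Then $\Delta=O(\tau)$, $M=O(\eta)$, and the numbers*

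$$
\hat x_i=\eta^{-1}\mathbb E_i\big[\varsigma\Lambda_j\langle a_j,v\rangle V_\theta\big]
$$

*satisfy $\|A\hat x+b-\hat x^3\|_\infty=O(\eta)$.*

*Proof.* If $\Delta=O(\tau)$ and $\|w_i\|=M$, then (5) and (10) give

$$
\langle F_i,w_i\rangle\le-cM^4+C\eta^2M^2+C\eta^3M. \tag{11}
$$

Apply Brouwer's theorem to the projected TD map. It gives a point $\theta\in\Theta_\infty(R)$ with $\langle h(\theta),\theta'-\theta\rangle\le0$ for all $\theta'$ in that set. Replacing $\beta$ by $\beta_0$ and using (9) shows that $\Delta=O(\tau)$. Replacing a longest $w_i$ by zero and using (11) shows that $M=O(\eta)$. For small $\eta$ the point is interior, so $h(\theta)=0$.

For the converse, (9) gives $\Delta=O(\tau)$. Since $\langle F_i,w_i\rangle\ge-C\tau M$, inequality (11) gives $M=O(\eta)$. Equation (10) now shows that $(1+q)Hw_i=O(\eta^3)$. Hence

$$
w_i=\eta x_iv+O(\eta^3),\qquad x_i=\eta^{-1}v^\top Gw_i=O(1).
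$$

Take the inner product of (10) with $v$ and use (5):

$$
v^\top F_i=\kappa\eta^3\big((Ax)_i+b_i-x_i^3\big)+O(\eta^4).
$$

The left side is $O(\eta^4)$, so $x$ solves (2) within $O(\eta)$. Finally, on cluster $i$ we have $V_\theta=g_0(z_j)+\varsigma t\Lambda_j\langle a_j,w_i\rangle+O(\eta^2)$. Thus $\hat x_i=x_i+O(\eta)$. ∎

**Lemma B.4.** *On $\Theta_\infty(R)$ we have $K_\theta\succeq c(\tau/n)I$. If $Y=V^\star$, or $Y=TV_{\theta'}$ for some $\theta'\in\Theta_\infty(R)$, then*

$$
\mathbb E_\mu[(Y-V_\theta)\nabla^2V_\theta]\preceq\big(1-\bar\rho/t_2+C(R+\eta)\big)K_\theta,
$$

*where $C$ does not depend on $R$.*

*Proof.* Regard $e=e_j(t)$ as a function on states, equal to zero on the anchors. Every transition into a cluster draws a fresh $t$, so $Pe=0$. Hence

$$
V^\star-V_{\theta_0}=(I-\rho P)^{-1}\delta^0=e+O(\eta^2).
$$

Also $TV_{\theta_0}-V_{\theta_0}=e+O(\eta^2)$. For either kind of target, it follows that $\|Y-V_\theta-e\|_\infty=O(R+\eta)$.

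For a direction $\xi=(\xi_\beta,\xi_1,\dots,\xi_n)$, put $|\xi|_*^2=\|\xi_\beta\|^2+(\tau/n)\sum_i\|\xi_i\|^2$. By Cauchy–Schwarz, $(\tau/n)\sum_i\|\xi_\beta\|\|\xi_i\|\le\sqrt\tau\,|\xi|_*^2$, which controls the mixed terms. Therefore

$$
\xi^\top K_\theta\xi=\mathbb E_a\langle\nabla_\beta V_{\theta_0},\xi_\beta\rangle^2+\frac{\tau t_2}n\sum_i\xi_i^\top G\xi_i+O(R+\eta)|\xi|_*^2,
$$

$$
\xi^\top\mathbb E_\mu[(Y-V_\theta)\nabla^2V_\theta]\xi=\frac\tau n\sum_i\xi_i^\top N\xi_i+O(R+\eta)|\xi|_*^2 .
$$

For small $R$ and $\eta$, the first expression is at least $c|\xi|_*^2$. Since $H\succeq0$, we have $N\preceq(t_2-\bar\rho)G$. Comparing the two expressions proves the lemma. ∎

### B.1 Proof of Theorem 4.3

Apply Construction 2 to an instance from Lemma A.1, in the local model of Lemma A.2, with $\eta$ a sufficiently small constant.

Suppose $\|\Pi_\theta\delta_\theta\|_\infty\le\tau$. The coordinates of $\nabla V_\theta$ are tangent vectors, so we may replace $\delta_\theta$ by $\Pi_\theta\delta_\theta$ in $h$. This gives $h_\beta=O(\tau)$ and $F_i=O(\tau)$. By Lemma B.3, $\hat x$ solves (2) within $O(\eta)$. Computing $\hat x$ to precision $\eta$ needs only the values $V_\theta(s)$, and gives a solution within $2^{-11}$.

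Lemma A.2 transfers this conclusion to the network, after reducing $R$. For small $\eta$, it also transfers the exact fixed point of Lemma B.3. By the bound on $K_\theta$ in Lemma B.4, rounding that point gives approximate solutions of polynomial bit length.

Every state has mass at least $c\tau/n$. Thus $\mathrm{MSPBE}(\theta)\le c\tau^3/(2n)$ implies $\|\Pi_\theta\delta_\theta\|_\infty\le\tau$. Taking $\varepsilon=\min\{\tau,c\tau^3/2\}$ proves both claims. ∎

### B.2 Proof of Corollary 4.4

Put $\lambda_k=(1-\lambda)\lambda^{k-1}$. The TD($\lambda$) residual is $(I-\sum_k\lambda_k\rho^kP^k)(V^\star-V_\theta)$. Take $P$ of the form (7). Since $P_0^2=P_0$ and $P_0P_1=P_1P_0=P_1$, the binomial formula gives

$$
P^k=(1-\zeta)^k\big[P_0+kp(P_1-P_0)+O(k^2p^2)\big]+\big(1-(1-\zeta)^k\big)\mathbf 1\mu^\top
$$

in the sup operator norm. Define

$$
\rho'=\sum_k\lambda_k\rho^k,\qquad \bar\rho'=\sum_k\lambda_k\bar\rho^k,\qquad \zeta'=1-\frac{\bar\rho'}{\rho'},\qquad p'=\frac p{\bar\rho'}\sum_kk\lambda_k\bar\rho^k .
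$$

Then $\sum_k\lambda_k\rho^kP^k=\rho'P'+O(p^2)$, where $P'$ is the chain (7) with parameters $\zeta',p'$.

Form Construction 2 for $\rho'$ and $\zeta'$, and choose $p$ to give its coupling probability $p'$. Let $V'$ be its value function and put $r=(I-\rho P)V'$, so that $V^\star=V'$. The TD($\lambda$) residual differs from the TD(0) residual of that instance by $O(p^2)=O(\tau)$. Lemmas B.2 and B.3 allow this error, so the preceding proof applies. ∎

### B.3 Proof of Theorem 4.5

Use Construction 1. Its features span $\mathbb R^{n+1}$ and $\tanh'>0$, so $K_\theta\succ0$. Write $\theta=(\beta,w_1,\dots,w_n)$, $a=\tanh\beta$ and $y_i=\tanh w_i$. Then

$$
V_\theta(o)=a,\qquad V_\theta(i,\varsigma)=\frac{a+\varsigma y_i}{1+a\varsigma y_i}.
$$

Values and residuals are bounded on all of $\mathbb R^{n+1}$, and

$$
\delta_\theta(o)=-(1-\rho)(a-\tfrac12)+O(\tau). \tag{12}
$$

*The cluster equations.* At $a=1/2$ we have $V_\theta(i,\varsigma)=\frac12+\psi(\varsigma y_i)$, where $\psi(y)=3y/(4+2y)$. Note that $\psi'(0)=3/4$ and $\psi''(0)=-3/4$. The potential of an isolated cluster can be computed exactly:

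$$
\ell(y)=(1-\bar\rho)\,\mathbb E_\varsigma\Big[\tfrac12\psi(\varsigma y)^2+\tfrac34\psi(\varsigma y)\Big]=\frac{9(1-\bar\rho)}4\cdot\frac{y^4}{(4-y^2)^2}.
$$

With $\kappa=9(1-\bar\rho)/16$, this gives $\ell'(y)=\kappa y^3(1-y^2/4)^{-3}$. In particular, $y\ell'(y)\ge\kappa y^4$ on the whole interval $[-1,1]$.

Let $F_i=\mathbb E_i[\delta_\theta\,\partial_{y_i}V_\theta]$ and $M=\max_i|y_i|$. Expand as in Lemma B.2. To leading order, the $\eta^2$ reward contributes $\kappa\eta^2y_i$, the coupling contributes $\kappa\eta^2((Ay)_i-y_i)$, and the $\eta^3$ reward contributes $\kappa\eta^3b_i$. Thus

$$
F_i=-\ell'(y_i)+\kappa\eta^2\big((Ay)_i+\eta b_i\big)+O\big(\eta^2M^2+\eta^3M+\tau+|a-\tfrac12|\big). \tag{13}
$$

This holds uniformly for $|a-1/2|\le1/4$ and all $y\in[-1,1]^n$, because the denominators $1+a\varsigma y_i$ are then at least $1/4$.

*Existence.* Consider the box $|a-1/2|\le C_1\tau$, $|y_i|\le C_2\eta$. For large constants $C_1,C_2$ and small $\eta$, equations (12) and (13) show that the TD update points inward on every face. The Poincaré–Miranda theorem gives a zero of $h$.

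*Decoding.* Let $\theta\in\mathbb R^{n+1}$ satisfy $\|\Pi_\theta\delta_\theta\|_\infty\le\tau$. Then $|\mathbb E_\mu[\delta_\theta f]|\le\tau\,\mathbb E_\mu|f|$ for every tangent vector $f$.

Choose signs $\varsigma_i$ with $|\beta+\varsigma_iw_i|\ge|\beta|$. Let $f$ be the derivative of $V_\theta$ in the direction $(1,\varsigma_1,\dots,\varsigma_n)$, divided by $\tanh'\beta$. Then $f(o)=1$, $f(i,-\varsigma_i)=0$ and $0\le f(i,\varsigma_i)\le2$. It follows that $\delta_\theta(o)=O(\tau)$, and (12) gives $a=1/2+O(\tau)$.

Taking $f=\partial_{y_i}V_\theta$ next gives $F_i=O(\tau)$. At an index where $|y_i|=M$, equation (13) gives $\kappa M^3\le C\eta^2M+C\eta^3$, so $M=O(\eta)$. Dividing (13) by $\kappa\eta^3$ shows that $x=y/\eta$ solves (2) within $O(\eta)$. Lemma A.1 completes the proof, with $\varepsilon=\tau$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.2

On tame instances, $h$ is bounded and $L$-Lipschitz on $\Theta_2(R)$, with both constants $O(1)$.

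*Part (a).* We use the inequality $\|Pf\|_\mu\le\|f\|_\mu$, as in Tsitsiklis and Van Roy (1997). For $f=\langle\nabla V_\theta,\xi\rangle$,

$$
\xi^\top\nabla h(\theta)\xi=\xi^\top\mathbb E_\mu[\delta_\theta\nabla^2V_\theta]\xi-\mathbb E_\mu[f(I-\rho P)f]\le(1-\rho)\|f\|_\mu^2-(1-\rho)\|f\|_\mu^2=0 .
$$

So $-h$ is monotone. Put $\nu=\varepsilon/(4R^2)$ and take projected steps along $h(\theta)-\nu(\theta-\theta_0)$, with step size $\nu/(L+\nu)^2$. This iteration contracts squared distances by the factor $1-\nu^2/(L+\nu)^2$. Its fixed point has gap at most $2\nu R^2=\varepsilon/2$. The gap is $O(1)$-Lipschitz, so $O(\varepsilon^{-2}\log(1/\varepsilon))$ steps suffice.

*Part (b), membership.* Let $\theta^+$ be the projection of $\theta+h(\theta)$ onto the ball. Then $\mathrm{Gap}(\theta)\le(2R+\|h(\theta)\|)\|\theta^+-\theta\|$. The map $\theta\mapsto\theta^+$ is Lipschitz and can be approximated in polynomial time. Finding an approximate fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010).

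*Part (b), hardness.* Under Assumption 5.1, the network is its own local model. Choose $\zeta,\alpha$ so small that $1-\bar\rho/t_2<\chi$, which is possible because $\chi>1-\rho$. Use Construction 2 with a small $R$ and with $\eta=c_0n^{-2}$, for a sufficiently small constant $c_0$.

The Hessian of $\frac12\|V_\theta-Y\|_\mu^2$ is $K_\theta-\mathbb E_\mu[(Y-V_\theta)\nabla^2V_\theta]$. Lemma B.4 therefore gives property 3 and, with $\theta'=\theta$, property 1. The fixed point of Lemma B.3 lies within $O(\sqrt n\,\eta)$ of $\theta_0$, which gives property 2.

By (5), (9) and (10), every $\theta\in\Theta_2(R)$ satisfies

$$
\begin{aligned}
\langle h(\theta),\theta_0-\theta\rangle
&\ge c\Delta^2-C\tau\Delta+\frac\tau n\big[cM^4-Cn(\eta^2+\Delta)\big]\\
&\ge\frac c2\Delta^2+\frac{c\tau}nM^4-C\tau\eta^2 .
\end{aligned} \tag{14}
$$

Suppose that $\mathrm{Gap}(\theta)\le\tau^2/n=c_0^8n^{-17}$. Then (14) gives $\Delta^2=O(\tau\eta^2)$ and $M^4=O(n\eta^2)$. Hence

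$$
\|\theta-\theta_0\|^2\le\Delta^2+nM^2=O(n^{3/2}\eta)\le R^2/4 .
$$

The ball of radius $R/2$ around $\theta$ is feasible, so $\|h(\theta)\|\le2\,\mathrm{Gap}(\theta)/R$. This gives $h_\beta=O(\tau)$ and $F_i=O(\tau)$. Lemmas B.3 and A.1 finish the proof. ∎

### C.2 Proof of Theorem 5.3

Use Construction 2 without rounding, with

$$
n=2,\qquad b=0,\qquad A=\frac14\begin{pmatrix}1&-1\\1&1\end{pmatrix}.
$$

For small $\eta$, the right side of (14) is positive on the boundary of $\Theta_2(R)$. The ball is therefore forward invariant.

When all $w_i=0$, the vector $\nabla_\beta V_\theta$ does not depend on $t$, the vector $\nabla_{w_i}V_\theta$ is odd in $\varsigma$, and $\delta_\theta$ does not depend on $\varsigma$. Thus, for every $\beta$,

$$
\mathbb E_\mu[e\nabla V_\theta]=0\quad\text{and}\quad F_i=0\qquad\text{when }M=0. \tag{15}
$$

Here $\delta_{\theta_0}=V^\star-V_{\theta_0}=(1+q)e$. So $\theta_0$ is both a TD fixed point and a stationary point of the regression loss. By Lemma B.4, that loss is strongly convex for small $R$ and $\eta$, and $\theta_0$ is its unique minimizer.

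*Uniqueness of the fixed point.* A solution of $x^3=Ax$ satisfies

$$
x_1^4+x_2^4=\tfrac14\|x\|^2,\qquad x_1x_2^3-x_2x_1^3=\tfrac14\|x\|^2 .
$$

If $x\ne0$, the first equation gives $\|x\|^2\le1/2$. The left side of the second is at most $\|x\|^4/4$, which gives $\|x\|^2\ge1$. So $x=0$ is the only solution. Since $A$ is invertible, $\|Ax-x^3\|\ge c\|x\|$ on bounded sets.

Let $h(\theta)=0$ in the ball. Lemma B.3 gives $\Delta=O(\tau)$ and $M=O(\eta)$. By (15) and smoothness, replacing $\beta$ by $\beta_0$ changes $F_i$ by only $O(\Delta M)$. The proof of Lemma B.2 then shows that the error in (10) is $O(\eta^3M)$.

Repeat the last part of the proof of Lemma B.3 with this error. We get $w_i=\eta x_iv+O(\eta^2M)$, hence $M=O(\eta\|x\|)$, and then $\|Ax-x^3\|=O(\eta\|x\|)$. For small $\eta$, this forces $x=0$ and $M=0$. Now (15) gives

$$
0=\langle h_\beta,\beta-\beta_0\rangle=-\mathbb E_\mu[u(I-\rho P)u]+O(\Delta^3)\le-c\Delta^2,
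$$

so $\theta=\theta_0$.

*Instability.* By (15), the Jacobian of $h$ at $\theta_0$ is block triangular. Its block for $(w_1,w_2)$ is $\tau/2$ times

$$
-(1+q)\,I\otimes H+\kappa\eta^2A\otimes G+O(\eta^3).
$$

The first matrix is symmetric, with kernel $\mathbb R^2\otimes v$. By first-order eigenvalue perturbation, the sum has two eigenvalues of the form $\kappa\eta^2(1\pm\sqrt{-1})/(4\|v\|^2)+o(\eta^2)$. Their real parts are positive.

Consider a $C^1$ map whose Jacobian is everywhere invertible, and a fixed point at which the Jacobian has an eigenvalue of modulus greater than one. The points whose orbits converge to it form a null set (Lee et al., 2019). Apply this to the time-one map of the TD flow. Any convergent trajectory must converge to a zero of $h$, and $\theta_0$ is the only zero in the ball. Hence almost no trajectory in the ball converges. ∎
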